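# The multiple-descent curve of the optimal column subset

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can $k$ columns approximate a matrix with given singular values? The standard guarantee is the expected error of volume sampling. Its ratio to the best rank $k$ error traces a multiple-descent curve, with peaks as high as $k+1$. We determine the corresponding curve for the *optimal* subset. For every spectrum, we give an explicit formula for the optimal error up to absolute constants. It holds for all but an $O(1/n)$ fraction of the $n$-column matrices with that spectrum, simultaneously for all $k\le n/\ln^2 n$. The highest possible peaks of this curve have order $1+\sqrt{k/\ln(n/k)}$. Under exponential decay at a fixed rate the curve is bounded, although volume sampling loses a factor linear in $k$. For polynomial decay, in contrast, we show that volume sampling is asymptotically minimax optimal, and we find the exact constant. The results also apply to the Nyström method.

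## 1 Introduction

Column subset selection builds a low-rank approximation of a matrix out of a few of its own columns. It underlies feature selection, interpolative decompositions and kernel approximation.

**Definition 1 (CSSP).** For $A\in\mathbb R^{m\times n}$ and $S\subseteq[n]$, let $P_S$ project onto the span of the columns indexed by $S$. Define
$$\mathrm{Er}_A(S)=\|A-P_SA\|_F^2,\qquad \mathrm{Er}^*_k(A)=\min_{|S|=k}\mathrm{Er}_A(S).$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^\top A$, which we call the spectrum. Write $\Lambda=\mathrm{diag}(\lambda)$ and $\sigma_i=\sqrt{\lambda_i}$. The benchmark is the best rank $k$ error, $\mathrm{OPT}_k=\sum_{i>k}\lambda_i$.

Volume sampling, also called the $k$-DPP, draws $S$ with probability proportional to $\det(A_S^\top A_S)$. Deshpande et al. (2006) computed its expected error $f(k)$ and concluded that
$$\mathrm{Er}_k^*(A)\le f(k):=(k+1)\frac{e_{k+1}(\lambda)}{e_k(\lambda)}\le (k+1)\,\mathrm{OPT}_k. \tag{1}$$
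Here $e_k$ is the $k$th elementary symmetric polynomial, and we set $f(k)=0$ for $k\ge\mathrm{rank}(A)$.

Dereziński, Khanna and Mahoney (2020) showed that $f(k)/\mathrm{OPT}_k$ is small where the spectrum decays slowly and can peak where it drops. They also constructed matrices from simplices on which the optimal subset has such peaks. That construction chooses its own spectrum and singular vectors, so two questions remain:

- Is $f(k)$ the right answer for a *prescribed* spectrum? This is posed as an open problem in Amsel et al. (2026, Section 4.2).
- What does the curve of the optimal subset look like on a typical matrix?

We use the natural probability measure on matrices with a given spectrum.

**Definition 2 (Random orientation).** The matrix $A$ is *randomly oriented with spectrum $\lambda$* if $A^\top A=U^\top\Lambda U$, where $U$ is a Haar distributed $n\times n$ orthogonal matrix.

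For example, a matrix with i.i.d. centered Gaussian columns of any covariance is randomly oriented conditionally on its spectrum.

**Contributions.**

1. *The optimal curve.* We find $\mathrm{Er}_k^*(A)$ up to absolute constants for randomly oriented matrices with an arbitrary spectrum (Theorem 1).
2. *Polynomial improvement over volume sampling.* For these matrices, the factor $k+1$ in (1) can be replaced by $O(1+\sqrt{k/\ln(n/k)})$, and this is sharp (Corollary 1).
3. *A lower bound for every spectrum.* Up to a factor of 2 in error, optimal selection can be worth as little as $O(\sqrt{k\ln(en/k)})$ additional volume-sampled columns (Theorem 2). This also gives the exact minimax constant for polynomial decay (Corollary 2).

Along the way we give a short proof of Conjecture 1 of Dereziński, Khanna and Mahoney (2020), that $f$ is convex (Lemma 8).

### 1.1 Main results

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. For $1\le k<\mathrm{rank}(A)$, let
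$$s=\min\Big\{k,\ \big\lceil\sqrt{k\ln(n/k)}\,\big\rceil\Big\},\qquad H=\sum_{i\le k}\frac1{\lambda_i},$$
$$T=\min_{r\in\{0,\dots,s\}}\bigg\{\frac rH+\Big(\frac1s\sum_{j=r+1}^s\sigma_{k+j}\Big)^2\bigg\}.$$

**Theorem 1 (The optimal curve).** Let $A$ be randomly oriented with any spectrum. With probability at least $1-C/n$, for all $1\le k\le n/\ln^2n$ with $k<\mathrm{rank}(A)$,
$$\mathrm{Er}^*_k(A)\ \asymp\ \Psi(k):=\mathrm{OPT}_k+f(k+s)+kT.$$

The term $f(k+s)$ says that the choice among $\binom nk$ subsets is worth about $s$ extra columns. No columns are actually added, so the $s$ singular directions after the $k$th must still be paid for. The term $kT$ is their price.

Guruswami and Sinop (2012) proved that $f(k+s)\le\frac{k+s+1}{s+1}\mathrm{OPT}_k$. Taking $r=0$ and using Cauchy–Schwarz gives $T\le \mathrm{OPT}_k/s$. Hence
$$\Psi(k)\le 4\,(k/s)\,\mathrm{OPT}_k. \tag{2}$$

**Corollary 1 (Height of the peaks).** On the event and in the range of Theorem 1:

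1. For every spectrum,
$$\frac{\mathrm{Er}_k^*(A)}{\mathrm{OPT}_k}\le C\bigg(1+\sqrt{\frac{k}{\ln(n/k)}}\bigg).$$
2. Suppose that $\lambda_i=\kappa$ for $i\le a$ and $\lambda_i=1$ for $i>a$, with $\kappa$ sufficiently large in terms of $n$. Then for $k\ge a$,
$$\frac{\mathrm{Er}_k^*(A)}{\mathrm{OPT}_k}\asymp\frac{k}{k-a+s},\qquad\text{whereas}\qquad\frac{f(k)}{\mathrm{OPT}_k}\asymp\frac{k}{k-a+1}.$$

Taking $k=a$ shows that part 1 is sharp. Peaks therefore occur for typical matrices too, but they are flattened over a window of width $s$.

**Corollary 2 (Rates of decay).**

1. (**Exponential decay**) Let $\lambda_i=(1-\delta)^i$ with $\delta\in(0,1)$. On the event and in the range of Theorem 1,
$$\frac{\mathrm{Er}_k^*(A)}{\mathrm{OPT}_k}\asymp1+\min\Big\{\delta k,\ \frac1{\delta\ln(n/k)}\Big\},\qquad\text{whereas}\qquad \frac{f(k)}{\mathrm{OPT}_k}\asymp1+\delta k.$$
2. (**Polynomial decay**) Let $\lambda_i=i^{-p}$ with $p>1$ fixed, and let $k\to\infty$ and $n/k\to\infty$. Taking the supremum over all matrices with this spectrum,
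$$\sup_A\frac{\mathrm{Er}^*_k(A)}{\mathrm{OPT}_k}\ \longrightarrow\ \gamma_p:=(p-1)\Big(\frac{\pi/p}{\sin(\pi/p)}\Big)^p.$$
The ratio $f(k)/\mathrm{OPT}_k$ has the same limit. If also $\ln n=o(k)$, the optimal factor of a randomly oriented matrix converges to $\gamma_p$ in probability.

For instance, $\gamma_2=\pi^2/4$. The exact constant comes from the following lower bound, which has no restriction on $k$.

**Theorem 2 (Lower bound for every spectrum).** Let $A$ be randomly oriented with any spectrum. With probability at least $1-1/n$, for all integers $1\le k<n$ and $t\ge1$,
$$\mathrm{Er}_k^*(A)\ \ge\ \bigg(1-\frac{33\sqrt{k\ln(en/k)}}{t}\bigg)f(k+t).$$

Thus every spectrum has a single matrix that satisfies all these inequalities. In particular, for every spectrum and every $\epsilon\in(0,1)$,
$$(1-\epsilon)\,f\Big(k+\big\lceil\tfrac{33}{\epsilon}\sqrt{k\ln(en/k)}\,\big\rceil\Big)\ \le\ \sup_A\mathrm{Er}_k^*(A)\ \le\ f(k).$$
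This is a tightness bound of the kind requested by Amsel et al. (2026), with the gap measured in columns.

### 1.2 The Nyström method

For $K=A^\top A$, the trace norm error of the Nyström approximation $K_{:,S}K_{S,S}^\dagger K_{S,:}$ equals $\mathrm{Er}_A(S)$. Theorem 1 therefore gives the error of the optimal landmarks for a positive semidefinite matrix with Haar eigenvectors.

Kernel matrices usually have structured eigenvectors, so the upper bound does not apply to them directly. The lower bound still limits what can be deduced from their eigenvalues. For example, under decay $i^{-p}$, no guarantee based on the spectrum alone can have an asymptotic factor below $\gamma_p$.

## 2 Upper bound

In all proofs we assume $\lambda_n>0$. The general case follows by replacing $\lambda_i$ with $\lambda_i+\epsilon$ and letting $\epsilon\to0$, since for $k<\mathrm{rank}(A)$ all quantities converge almost surely. For Theorem 1 we may assume that $n$ exceeds an absolute constant. "Gaussian" means having i.i.d. $N(0,1)$ entries.

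We first pass to independent columns. Let $n_0=\lfloor n/16\rfloor$, and let $\tilde\Lambda$ be the $4n\times 4n$ diagonal matrix with entries $\tilde\lambda_i=\lambda_{\min\{i,n_0\}}$.

**Lemma 1.** One can couple $U$ with a Gaussian $G\in\mathbb R^{4n\times n}$ so that, with probability at least $1-3e^{-n/32}$, every $S$ satisfies
$$\mathrm{Er}_A(S)\le64\,\mathcal E(S),\qquad\text{where}\quad\mathcal E(S)=\min_M\|\tilde\Lambda^{1/2}(I-G_SM)\|_F^2.$$
Moreover, $\sum_{i>j}\tilde\lambda_i\le C\,\mathrm{OPT}_j$ for $j\le n_0/2$.

A fixed subset may achieve our target error only with probability $e^{-ck\ln(n/k)}$. Different subsets overlap, so they are not independent trials. The next lemma handles this dependence. It is a version for i.i.d. samples of the spread lemma from the theory of sunflowers and thresholds.

**Lemma 2.** Let $g_1,\dots,g_n$ be i.i.d. Let $\omega$ be a symmetric $[0,1]$-valued function of $k\ge2$ of them, with $\mathbb E\omega>0$. Suppose that, for some $R\ge1$, almost surely
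$$\mathbb E[\omega(g_1,\dots,g_k)\mid g_1,\dots,g_\ell]\le R^\ell\,\mathbb E\omega\qquad(1\le\ell\le k).$$
If $\epsilon\in(0,1)$ and $n\ge384Rk\log_2(k/\epsilon)$, then with probability at least $1-\epsilon-e^{-n/6}$ some $k$ of the $n$ points have $\omega>0$.

The main step is to verify this hypothesis for an exponential weight on the interpolation error. The key fact is that the Laplace transform of this error is log-convex in the number of free columns.

**Lemma 3.** Let $2\le k\le2n/\ln^2n$ and $L=k\ln(n/k)$. Let $V\in\mathbb R^{k\times n}$ and $W\in\mathbb R^{N\times n}$ be independent Gaussian matrices, and let $\Sigma=\mathrm{diag}(\tau_1\ge\dots\ge\tau_N>0)$. Fix an integer $2\le q\le\min\{N,32\sqrt L\}$. With probability at least $1-2n^{-3}$,
$$\min_{|S|=k}\|\Sigma W_SV_S^{-1}\|_F^2\le CkB(q),\qquad B(q):=\Big(\frac1q\sum_{j\le q}\tau_j\Big)^2+\frac1q\sum_{j>q}\tau_j^2.$$

**Proof.** Note that $L\ge\ln n$ is large. Let $q_0=\lfloor\sqrt{L/32}\rfloor$. If $q>q_0$, then $\sum_{q_0<j\le q}\tau_j^2\le q_0^{-1}(\sum_{j\le q}\tau_j)^2$, and so $B(q_0)\le2(q/q_0)^2B(q)\le CB(q)$. We may therefore assume $32q^2\le L$.

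Let $X^{(j)}=W^{(j)}(V^{(j)})^{-1}$, where $W^{(j)}$ and $V^{(j)}$ are independent Gaussian matrices of sizes $N\times j$ and $j\times j$. The graph of $X^{(j)}$ is a uniformly random $j$-dimensional subspace of $\mathbb R^{j+N}$. So is the kernel of a Gaussian matrix $[Y,-\Gamma]$ with $Y\in\mathbb R^{N\times j}$ and $\Gamma\in\mathbb R^{N\times N}$. Hence
$$X^{(j)}\overset{d}{=}\Gamma^{-1}Y. \tag{3}$$
For $\theta>0$ to be chosen, set $Z_j=\mathbb E\exp(-\theta\|\Sigma X^{(j)}\|_F^2)$ and $Z_0=1$. Write $\mathcal C=\|\Sigma X^{(k)}\|_F^2$. This is a symmetric function of the $k$ columns of the stacked matrix $(V^{(k)};W^{(k)})$.

*Step 1: log-convexity.* The columns of $Y$ are i.i.d. By (3), $Z_j=\mathbb E\,\zeta^j$, where $\zeta=\mathbb E_y\exp(-\theta\|\Sigma\Gamma^{-1}y\|^2)$ and $y$ is a Gaussian vector. Jensen's inequality gives $Z_{k-\ell}\le Z_k^{1-\ell/k}$.

*Step 2: conditioning.* Fix the first $\ell$ columns. Rotate $\mathbb R^k$, which preserves $\mathcal C$ and the law of the other columns, so that
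$$V^{(k)}=\begin{pmatrix}V_{11}&V_{12}\\0&V_{22}\end{pmatrix},\qquad W^{(k)}=(W_1\ \ W_2).$$
The last $k-\ell$ columns of $X^{(k)}$ are $(W_2-W_1V_{11}^{-1}V_{12})V_{22}^{-1}$. Discard the contribution of the other columns to $\mathcal C$, and condition on $V_{12}$ and $V_{22}$. By Anderson's inequality (1955), shifting a centered Gaussian cannot increase the expectation of an even log-concave function. Applying this to $W_2$ gives
$$\mathbb E[e^{-\theta\mathcal C}\mid\text{first $\ell$ columns}]\le Z_{k-\ell}\le Z_k^{1-\ell/k}. \tag{4}$$

*Step 3: a lower bound on $Z_k$.* Apply Gram–Schmidt to the columns of $\Gamma$ from last to first. Then (3) becomes $X^{(k)}\overset d=F^{-1}Y$, where $F$ is lower triangular and independent of $Y$. The entries of $F$ are independent, with $F_{jj}^2\sim\chi^2_j$ and $F_{ji}\sim N(0,1)$ for $i<j$. Define
$$t_j=q+\frac{q^2\tau_j}{\sum_{i\le q}\tau_i},\qquad\mathcal F=\{F_{jj}^2\ge t_j\text{ for all }j\le q\}.$$
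Since $\Pr(\chi_j^2\ge t)\ge\Pr(\chi_1^2\ge t)\ge e^{-t-2}$, we have $\Pr(\mathcal F)\ge e^{-2q^2-2q}\ge e^{-L/8}$.

Let $m_j$ be the expected squared norm of row $j$ of $F^{-1}$ given $\mathcal F$, and let $M_j=1+\sum_{i\le j}m_i$. Conditioning on $\mathcal F$ keeps the entries independent, so forward substitution gives
$$m_j=\mathbb E[F_{jj}^{-2}\mid\mathcal F]\cdot M_{j-1}.$$
For $j\le q$ this yields $M_j\le(1+1/q)^j\le e$ and $m_j\le e/t_j$. For $j>q$ it yields $m_j=M_{j-1}/(j-2)$. Thus $M_j/(j-1)$ is constant for $j\ge q$, and $m_j=M_q/(q-1)\le2e/q$ for $j>q$. Therefore
$$\mathbb E[\mathcal C\mid\mathcal F]=k\sum_j\tau_j^2m_j\le x:=2ekB(q).$$
Choose $\theta=L/(8x)$. By Jensen's inequality, $Z_k\ge\Pr(\mathcal F)e^{-\theta x}\ge e^{-L/4}$.

*Step 4: finding the subset.* Let $\omega=e^{-\theta\mathcal C}\mathbf 1\{\mathcal C\le3x\}$. Then $\mathbb E\omega\ge Z_k-e^{-3L/8}\ge Z_k/2$. By (4), the hypothesis of Lemma 2 holds with $R=2(n/k)^{1/4}$. For $\epsilon=n^{-3}$, that lemma requires $(n/k)^{3/4}\ge768\log_2(kn^3)$. This holds for large $n$ because $n/k\ge\frac12\ln^2n$. A subset with $\omega>0$ has $\mathcal C\le3x$. ∎

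When the spectrum is flat around $k$, it is better to select $k+r$ columns and then discard $r$ of them. Split $G$ into its first $k+r$ rows $V$ and its remaining rows $W$. Split $\tilde\Lambda=\mathrm{diag}(\Lambda_1,\Sigma^2)$ in the same way.

**Lemma 4.** Let $k+r\le n_0$, and define
$$\mathcal C^*=\min_{|S'|=k+r}\|\Sigma W_{S'}V_{S'}^{-1}\|_F^2,\qquad h=\lambda_{k+r}\sum_{i\le k+r}\lambda_i^{-1}.$$
Then
$$\min_{|S|=k}\mathcal E(S)\le\mathrm{tr}\,\Sigma^2+C\,(\mathcal C^*+kr/H).$$
This holds almost surely if $r=0$, and with probability at least $1-3e^{-h/32}$ if $1\le r\le h/16$.

We also need two deterministic comparisons. Part (b) is used in Section 3.

**Lemma 5.** Suppose that $k+100s<n$.

(a) Either $f(k)\le2f(k+s)$ or $(k/s)\,\mathrm{OPT}_{k+16s}\le16f(k+s)$.

(b) $f(k+s)\le C\big(f(k+99s)+kT\big)$.

**Proof of Theorem 1, upper bound.** If $k=1$ or $f(k)\le2f(k+s)$, use (1). Otherwise let $q=16s$. Lemma 5(a) gives $(k/q)\mathrm{OPT}_{k+q}\le f(k+s)$.

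Let $r_*$ attain the minimum defining $T$. Let $r$ be the largest integer in $[1,16r_*]$ with $H\lambda_{k+r}\ge16q$, or let $r=0$ if there is none. Then $r/H\le16T$. For $r<j\le16r_*$ we have $\sigma_{k+j}^2<16q/H$. For $j>16r_*$ we use $\sigma_{k+j}\le\sigma_{k+\lceil j/16\rceil}$. Together these give
$$\frac1q\sum_{j=r+1}^q\sigma_{k+j}\le\frac{16r_*}q\sqrt{\frac{16q}H}+\frac1s\sum_{j=r_*+1}^s\sigma_{k+j}\le17\sqrt T.$$

Apply Lemma 3 with $k+r$ in place of $k$ and $\tau_j^2=\tilde\lambda_{k+r+j}$. This is allowed because $r\ge1$ implies $k\ge H\lambda_{k+r}\ge16q\ge16r$. Since $\sum_{j=q+1}^{q+r}\sigma_{k+j}\le\sqrt{q\,\mathrm{OPT}_{k+q}}$, the tail bound in Lemma 1 yields
$$\mathcal C^*\le Ck\,(T+\mathrm{OPT}_{k+q}/q)\le C\Psi(k).$$
Also $\mathrm{tr}\,\Sigma^2\le C\,\mathrm{OPT}_k$. Lemmas 1 and 4 now give $\mathrm{Er}^*_k(A)\le C\Psi(k)$.

It remains to bound the failure probability in Lemma 4. If $r\ge1$, then both $h$ and $k$ are at least $256s$. So $s^2\ge k\ln(n/k)$, and hence $s\ge\max\{\sqrt k,\ln(n/k)\}\ge\frac12\ln n$. Thus $e^{-h/32}\le n^{-4}$. A union bound over $k$ completes the proof. ∎

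## 3 Lower bounds

For a fixed $S$ of size $k$, let $\mathcal N$ be the orthogonal complement of the columns of $U$ indexed by $S$. It is a uniformly random subspace of codimension $k$. Let $M$ be the compression of $\Lambda^{-1}$ to $\mathcal N$. The error is the trace of a Schur complement of $A^\top A$, so block inversion gives
$$\mathrm{Er}_A(S)=\mathrm{tr}\,M^{-1}. \tag{5}$$

We prove two lower-tail bounds for (5), both strong enough for a union bound over all subsets. The first reveals the columns one at a time and follows a resolvent with a moving shift.

**Lemma 6.** Fix $S$ of size $k$. For $w\ge1$ and an integer $t\ge2w$ with $k+t<n$,
$$\Pr\Big(\mathrm{Er}_A(S)<\big(1-\tfrac{3w}t\big)f(k+t)\Big)\le3^ke^{-w^2/20}.$$

**Proof of Theorem 2.** Let $L_+=k\ln(en/k)$ and $w=11\sqrt{L_+}$. The claim is trivial if $t<2w$ or $k+t\ge n$. Otherwise, note that $L_+\ge\max\{k,\ln n,\ln\binom nk\}$. By Lemma 6, the claim fails for a given pair $(k,t)$ with probability at most $\binom nk3^ke^{-6L_+}\le n^{-3}$. Sum over the pairs. ∎

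The second bound accounts for the eigenvalues just after the $k$th.

**Lemma 7.** Fix $S$ of size $k$, and suppose that $k+s\le n$. With probability at least $1-(s+1)e^{-6s^2}$, we have $\mathrm{Er}_A(S)\ge kT/104$.

**Proof of Theorem 1, lower bound.** Always $\mathrm{Er}_k^*(A)\ge\mathrm{OPT}_k$. By (2), this suffices when $s=k$.

Otherwise $s^2\ge k\ln(n/k)\ge\ln n$, and $\ln\binom nk\le k\ln(en/k)\le2s^2$. Lemma 7 and a union bound give $\mathrm{Er}^*_k(A)\ge kT/104$, except with probability $n^{-3}$. Theorem 2 gives $\mathrm{Er}_k^*(A)\ge\frac12f(k+99s)$. By Lemma 5(b), these three bounds imply $\mathrm{Er}_k^*(A)\ge c\Psi(k)$. Take a union bound over $k$. ∎

## 4 Conclusions and open problems

For a typical matrix, the spectrum determines the error of the optimal column subset up to constants. Volume sampling is asymptotically optimal under polynomial decay. At a sharp drop or under exponential decay, it can be worse than optimal by a polynomial factor.

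Three problems remain open.

- **Algorithms.** Our upper bound is an existence result. We do not know a polynomial-time algorithm that attains $\Psi(k)$.
- **Worst-case peaks.** The upper bound needs random orientation, since the simplex examples of Deshpande et al. (2006) have factor close to $k+1$. For a drop followed by a long flat tail, our results do not determine the worst-case factor. Is it $O(\sqrt k)$ for every matrix with the spectrum of Corollary 1(2), when $a=k$ and $n\ge2k$?
- **Large subsets.** The condition $k\le n/\ln^2n$ comes from the logarithm in Lemma 2. We expect Theorem 1 to extend to $k$ proportional to $n$.

## References

- Alweiss, Lovett, Wu, Zhang (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* 194.
- Amsel et al. (2026). Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.
- Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
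- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Belhadji, Bardenet, Chainais (2020). A determinantal point process for column subset selection. *JMLR* 21.
- Bell (2023). The Park–Pham theorem with optimal convergence rate. *Electron. J. Combin.* 30. arXiv:2210.03691.
- Boutsidis, Mahoney, Drineas (2009). An improved approximation algorithm for the column subset selection problem. *SODA*.
- Cai, Xu, Xu (2023). Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.
- Darroch (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Dereziński, Khanna, Mahoney (2020). Improved guarantees and a multiple-descent curve for Column Subset Selection and the Nyström method. *NeurIPS*. arXiv:2002.09073.
- Dereziński, Liang, Liao, Mahoney (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*.
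- Deshpande, Rademacher, Vempala, Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.
- Dong, Rudelson (2022). Approximately Hadamard matrices and Riesz bases in random frames. arXiv:2207.07523.
- Fornace, Lindsey (2024). Column and row subset selection using nuclear scores. arXiv:2407.01698.
- Frankston, Kahn, Narayanan, Park (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Guruswami, Sinop (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Rev.* 53.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kozyrev, Osinsky (2026). Subset selection for matrices by volume sampling. arXiv:2610.08576.
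- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Rao (2020). Coding for sunflowers. *Discrete Analysis*.
- Yang, Wen, Shmalo (2026). Extreme least singular values of random row submatrices with bounded-density subgaussian entries. arXiv:2608.07410.

## A Additional related works

*Spectral guarantees.* Guruswami and Sinop (2012) analyzed $f$ under oversampling. The parametrization by $d(\alpha)$ in Appendix B follows Dereziński, Khanna and Mahoney (2020). Fornace and Lindsey (2024) compared greedy selection with volume sampling, and Belhadji et al. (2020) improved (1) under sparsity of the leverage scores. Kozyrev and Osinsky (2026) study a problem equivalent to the limit $\kappa\to\infty$ in Corollary 1(2). They report the volume sampling bound as the best one known for it.

*Random matrices.* A fixed subset of a randomly oriented matrix has the same error distribution as a Gaussian sketch. Its typical error was bounded by Halko et al. (2011). Dereziński, Liang, Liao and Mahoney (2020) showed that it matches the DPP formula when the stable rank is large. The optimal subset is governed instead by the extreme lower tail. Dong and Rudelson (2022) studied when a random frame contains a square submatrix of bounded condition number, and Yang et al. (2026) studied its worst-conditioned square submatrix.

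*Techniques.* The spread lemma is due to Alweiss et al. (2021), Frankston et al. (2021) and Rao (2020). Bounding the error through $\Sigma W_SV_S^{-1}$ follows Boutsidis et al. (2009) and Halko et al. (2011). The triangular model in Lemma 3 is the Bartlett decomposition. The moving shift in Lemma 6 is a stochastic variant of the barrier method of Batson et al. (2012). Related methods were applied to spectral norm CSSP by Cai et al. (2023).

## B The volume sampling curve

Let $d(\alpha)=\sum_i\lambda_i/(\lambda_i+\alpha)$, which decreases from $n$ to $0$. For $0<j<n$, define $\alpha_j$ by $d(\alpha_j)=j$.

**Lemma 8.** The function $f$ is convex on $\{0,\dots,n\}$. For integers $0<j<n$,
$$f(j)\le j\alpha_j\le f(j-1).$$

**Proof.** Let $P(x)=\prod_i(1+\lambda_ix)$, so that $f(j)=P^{(j+1)}(0)/P^{(j)}(0)$. By Rolle's theorem, $P^{(j-1)}(x)$ is a multiple of $\prod_i(1+\mu_ix)$ for some $\mu_i>0$. Evaluating $e_1,e_2,e_3$ at $\mu$, Newton's identities and Cauchy–Schwarz give
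$$f(j-1)-2f(j)+f(j+1)=e_1-\frac{4e_2}{e_1}+\frac{3e_3}{e_2}=\frac{(\sum\mu_i)(\sum\mu_i^3)-(\sum\mu_i^2)^2}{e_1e_2}\ge0.$$

Let $J$ be a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\alpha_j)$. Then $\mathbb EJ=j$ and $\Pr(J=i)\propto e_i(\lambda)\alpha_j^{-i}$. Shifting the summation index gives $\mathbb Ef(J)=\alpha_j\mathbb EJ$, so $f(j)\le j\alpha_j$ by Jensen's inequality. An integer mean of such a sum is a mode (Darroch, 1964). Hence $e_j(\lambda)\ge\alpha_je_{j-1}(\lambda)$, which is the second inequality. ∎

**Proof of Lemma 5(a).** Let $\alpha=\alpha_{k+s+1}$, so that $f(k+s)\ge k\alpha$. Put
$$p_i=\frac{\lambda_i}{\lambda_i+\alpha},\qquad P=\sum_{i>k}p_i,\qquad Q=\sum_{i\le k}(1-p_i).$$
Then $P-Q=s+1\le2s$.

Suppose $Q\le6s$. Then $P\le8s$, so for $i\ge k+16s$ we have $p_i\le\frac12$ and hence $\lambda_i\le2\alpha p_i$. Thus $\mathrm{OPT}_{k+16s}\le16s\alpha$.

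Suppose $Q>6s$. Since the $p_i$ are sorted, $\sum_i\min\{p_i,1-p_i\}\ge\min\{P,Q\}>6s$. Doubling $\alpha$ decreases $p_i$ by $p_i(1-p_i)/(2-p_i)\ge\frac13\min\{p_i,1-p_i\}$. Hence $d(2\alpha)\le k$, and $f(k)\le k\alpha_k\le2k\alpha$. ∎

**Proof of Lemma 5(b).** Let $\alpha=\alpha_{k+s}$ and $\beta=\alpha/800$. Then $f(k+s)\le2k\alpha=1600k\beta$. If $d(\beta)\ge k+100s$, Lemma 8 gives $f(k+99s)\ge k\beta$ and we are done. Otherwise,
$$d(\beta)-d(\alpha)=\sum_i\frac{\lambda_i(\alpha-\beta)}{(\lambda_i+\alpha)(\lambda_i+\beta)}<99s.$$

A term with $\lambda_i<\beta$ is at least $399\lambda_i/(\lambda_i+\alpha)$. These eigenvalues therefore contribute at most $s/2$ to $d(\alpha)$, so at least $k+s/2$ eigenvalues are at least $\beta$. A term with $\lambda_i\ge\beta$ is at least $\beta/(3\lambda_i)$, so $H\le300s/\beta$.

In the definition of $T$, the first summand is now at least $\beta/1200$ when $r\ge s/4$. The second is at least $\beta/16$ when $r<s/4$. Hence $T\ge\beta/1200$. ∎

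## C Proofs omitted from Section 2

We use three probabilistic facts. In each, $0\preceq D\preceq I$ and $h=\mathrm{tr}\,D$.

**(F1)** Let $Z\in\mathbb R^{a\times b}$ be Gaussian with $a\ge b$, and let $h\ge1$. By Gordon (1985) and Gaussian concentration, each of the following fails with probability at most $e^{-y^2/2}$:
$$\|Z\|\le\sqrt a+\sqrt b+y,\qquad\sigma_{\min}(Z)\ge\sqrt a-\sqrt b-y,\qquad\sigma_{\min}(D^{1/2}Z)\ge\sqrt{h-1}-\sqrt b-y.$$

**(F2)** For a Gaussian vector $g$, each of the following fails with probability at most $e^{-y}$ (Laurent and Massart, 2000):
$$g^\top Dg\ge h-2\sqrt{hy},\qquad g^\top Dg\le h+2\sqrt{hy}+2y.$$

**(F3)** For a uniformly random rank $j$ projection $\Pi$ in $\mathbb R^a$, we have $\mathrm{tr}(D\Pi)\le(2jh+4y)/a$ except with probability $e^{-y}$.

To see (F3), let $\Pi$ project onto the range of a Gaussian $Z\in\mathbb R^{a\times j}$. Then $\mathbb E[ZZ^\top\mid\Pi]=a\Pi$. Jensen's inequality gives $\mathbb Ee^{a\,\mathrm{tr}(D\Pi)/4}\le\det(I-D/2)^{-j/2}\le e^{jh/2}$. Now apply Markov's inequality.

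**Proof of Lemma 1.** Obtain the rows of $U$ by Gram–Schmidt from the first $n$ rows of $G$. Let $G_{[j]}$ consist of the first $j$ rows of $G$, and let $\Pi_j$ project onto their span. By (F1), with the stated probability,
$$\sigma_{\min}(G_{[n_0]})\ge\sqrt n/2,\qquad \sigma_{\min}(G)\ge\sqrt n/2,\qquad \|G\|\le4\sqrt n.$$
Then $\Pi_j\preceq\frac4nG_{[j]}^\top G_{[j]}$ for $j<n_0$, and $\Pi_j\preceq\frac4nG^\top G$ for all $j$. With $\lambda_{n+1}=0$,
$$A^\top A=\sum_{j\le n}(\lambda_j-\lambda_{j+1})\Pi_j\preceq\tfrac4nG^\top\tilde\Lambda G.$$
For any $M$ it follows that
$$\mathrm{Er}_A(S)\le\|A-A_SMG\|_F^2\le\tfrac4n\|\tilde\Lambda^{1/2}(I-G_SM)G\|_F^2\le64\|\tilde\Lambda^{1/2}(I-G_SM)\|_F^2.$$
Finally, $\sum_{i>j}\tilde\lambda_i\le\mathrm{OPT}_j+4n\lambda_{n_0}$, and $\lambda_{n_0}\le2\,\mathrm{OPT}_j/n_0$ for $j\le n_0/2$. ∎

**Proof of Lemma 2.** We use the following form of the spread lemma.

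> Let $\nu$ be a distribution on the $k$-subsets of a finite set, with $\nu(S\supseteq J)\le\rho^{|J|}$ for all $J$. Keep each element independently with probability $p\ge48\rho\log_2(k/\epsilon)$. Then with probability at least $1-\epsilon$, the kept elements contain a set in the support of $\nu$.

This follows from Bell (2023, Theorem 3). Its hypothesis is that $\sum_{J\in\mathcal J}\rho^{|J|}>\frac12$ for every family $\mathcal J$ containing a subset of each set in the support. Here that sum is at least $1$ by a union bound.

Let $\mu=\mathbb E\omega$, and draw an auxiliary pool of $N$ i.i.d. points. Fix an index set $J$ with $|J|<k$, and condition on its points. The average of $\omega(S)$ over $S\supseteq J$ is a U-statistic with values in $[0,1]$. By Hoeffding (1963), it deviates from its mean by more than $\mu/2$ with probability at most $2\exp(-\lfloor N/k\rfloor\mu^2/2)$.

There are at most $(N+1)^k$ such sets $J$. So with probability tending to one as $N\to\infty$, the overall average of $\omega$ is at least $\mu/2$, and its average over $S\supseteq J$ is at most $2R^{|J|}\mu$ for every $J$. (For $|J|=k$ this follows directly from the hypothesis.) On this event, the distribution $\nu(S)\propto\omega(S)$ satisfies
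$$\nu(S\supseteq J)\le4R^{|J|}(k/N)^{|J|}\le(4Rk/N)^{|J|}\qquad(J\ne\emptyset).$$

Apply the spread lemma with $p=n/(2N)$. The kept indices are independent of the pool, so the kept points form an i.i.d. sample. Its size exceeds $n$ with probability at most $e^{-n/6}$. Pad it to size $n$ with fresh points, and let $N\to\infty$. ∎

**Proof of Lemma 4.** Let $S'$ attain $\mathcal C^*$, with ties broken lexicographically, and let $S$ consist of its first $k$ elements. Put $X=W_{S'}V_{S'}^{-1}$, so that $W_S=XV_S$. Let $\Pi$ project onto $\mathcal L=\mathrm{range}(V_S)\subseteq\mathbb R^{k+r}$.

For any $Q$ with $\mathrm{range}(I-Q)\subseteq\mathcal L$, choose $M=(M_1\ \ 0)$ with $V_SM_1=I-Q$. This gives
$$\mathcal E(S)\le\|\Lambda_1^{1/2}Q\|_F^2+\|\Sigma X(I-Q)\|_F^2+\mathrm{tr}\,\Sigma^2. \tag{6}$$
For $r=0$, take $Q=0$.

Now let $1\le r\le h/16$. Replace $V$ by $OV$, where $O$ is an independent Haar matrix. This preserves the law of $G$ and leaves $S'$, $S$ and $\mathcal C^*$ unchanged. It sends $\mathcal L$ to $O\mathcal L$ and $X$ to $XO^\top$. Condition on the original data. Then $\mathcal L$ is uniform, and given $\mathcal L$, the law of $X\Pi$ is invariant under orthogonal transformations of $\mathcal L$.

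Let $D=\lambda_{k+r}\Lambda_1^{-1}\preceq I$, which has trace $h\le k+r$. Represent $\mathcal L^\perp$ as the range of a Gaussian $Z\in\mathbb R^{(k+r)\times r}$. By (F1) with $y=\sqrt h/4$, except with probability $2e^{-h/32}$,
$$\sigma_{\min}(D^{1/2}Z)^2\ge h/9,\qquad\|Z\|^2\le3k.$$
An orthonormal basis $Y$ of $\mathcal L^\perp$ then satisfies $Y^\top DY\succeq\frac h{27k}I$. Take $Q=DY(Y^\top DY)^{-1}Y^\top$. It depends only on $\mathcal L$ and satisfies $Y^\top(I-Q)=0$. Since $D^2\preceq D$ and $D\Lambda_1D=\lambda_{k+r}D$,
$$\|Q\|^2\le\frac{27k}h,\qquad\|\Lambda_1^{1/2}Q\|_F^2=\lambda_{k+r}\,\mathrm{tr}(Y^\top DY)^{-1}\le\frac{27kr}H.$$

Let $\Pi'$ project onto $\mathrm{range}(\Pi Q)$, a subspace of $\mathcal L$ of dimension at most $r$. Given $\mathcal L$, apply (F3) inside $\mathcal L$ to the matrix $\Pi X^\top\Sigma^2X\Pi/\mathcal C^*$, whose trace is at most one. Except with probability $e^{-h}$, we get $\|\Sigma X\Pi'\|_F^2\le5h\,\mathcal C^*/k$. Since $I-Q=\Pi-\Pi'\Pi Q$,
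$$\|\Sigma X(I-Q)\|_F^2\le2\,\mathcal C^*+2\|\Sigma X\Pi'\|_F^2\|Q\|^2\le272\,\mathcal C^*.$$
Substitute these bounds into (6). ∎

## D Proofs omitted from Section 3

**Proof of Lemma 6.** Take $S=[k]$. Let $\mathcal N_j$ be the orthogonal complement of the first $j$ columns of $U$, and let $M_j$ be the compression of $\Lambda^{-1}$ to $\mathcal N_j$. Define
$$\varepsilon=(k+t)\alpha_{k+t},\qquad u_j=k+t-j,\qquad x_j=u_j/\varepsilon,$$
$$d_j=x_j\,\mathrm{tr}(M_j+x_jI)^{-1},\qquad\Delta_j=d_j-u_j.$$
Then $\Delta_0=0$, and $\varepsilon\ge f(k+t)$ by Lemma 8. By (5),
$$\mathrm{Er}_A(S)\ge d_k/x_k=\varepsilon\,(1+\Delta_k/t).$$
It suffices to show that $\Delta_k\ge-3w$ with the stated probability.

Condition on the first $j<k$ columns. The next column has the direction of a Gaussian vector $g\in\mathcal N_j$. Write
$$u=u_{j+1}\ge2w,\qquad P=x_{j+1}(M_j+x_{j+1}I)^{-1},\qquad d=\mathrm{tr}\,P,\qquad v=\mathrm{tr}(P-P^2).$$
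Changing the shift from $x_{j+1}$ to $x_j$ maps each eigenvalue $p$ of $P$ to $p+p(1-p)/(u+p)$. So $d_j\le d+v/u$.

For positive definite $B$, the inverse of its compression to $g^\perp$ is $B^{-1}-B^{-1}gg^\top B^{-1}/(g^\top B^{-1}g)$. Hence
$$d_{j+1}=d-1+\xi,\qquad\xi:=\frac{g^\top(P-P^2)g}{g^\top Pg}\ge0.$$
We obtain two inequalities:
$$\Delta_{j+1}\ge d-1-u,\qquad\Delta_{j+1}\ge\Delta_j+\xi-v/u. \tag{7}$$

Let $\eta_j$ be the least $\eta\ge0$ for which
$$g^\top(P-P^2)g\ge v-2\sqrt{v\eta}\quad\text{and}\quad g^\top Pg\le d+2\sqrt{d\eta}+2\eta.$$
By (F2), conditionally on the past, $\Pr(\eta_j>y)\le2e^{-y}$. Therefore $\mathbb Ee^{\eta_j/2}\le3$, also conditionally on the past.

Put $b=u-w\ge u/2\ge w$. If $d>b$, the first inequality in (7) gives $\Delta_{j+1}\ge-w-1$. If $d\le b$, then also $v\le b$, and
$$\xi\ge\frac{(v-2\sqrt{v\eta_j})_+}{b+2\sqrt{b\eta_j}+2\eta_j}\ge\frac vb-\frac{4\sqrt{v\eta_j}}b-\frac{2\eta_j}b.$$
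Moreover,
$$\frac vb-\frac vu\ge\frac{vw}{2b^2}\qquad\text{and}\qquad\frac{4\sqrt{v\eta_j}}b\le\frac{vw}{2b^2}+\frac{8\eta_j}w.$$
So $\xi-v/u\ge-10\eta_j/w$. In both cases,
$$\Delta_{j+1}\ge\min\{-w-1,\ \Delta_j-10\eta_j/w\}.$$
By induction, $\Delta_k\ge-w-1-\frac{10}w\sum_j\eta_j$. Markov's inequality gives $\sum_j\eta_j\le w^2/10$ except with probability $3^ke^{-w^2/20}$. On that event $\Delta_k\ge-3w$. ∎

**Proof of Lemma 7.** Identify $\mathbb R^{k+j}$ with the first $k+j$ coordinates. Almost surely $\mathcal N\cap\mathbb R^{k+j}$ has dimension $j$, and it is uniformly distributed in $\mathbb R^{k+j}$. Choose orthonormal $z_1,\dots,z_s$ so that $\Pi_j=\sum_{i\le j}z_iz_i^\top$ projects onto this subspace for each $j\le s$.

Let $E=\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_k^{-1},0,\dots,0)$, and let $J$ project onto coordinates $k+1,\dots,k+s$. Apply (F3) to $\lambda_kE$ and to $J$, with $y=6s^2$. With the stated probability,
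$$\mathrm{tr}(E\Pi_j)\le\frac{2jH+24s^2/\lambda_k}k\quad(j\le s),\qquad\mathrm{tr}(J\Pi_s)\le\frac{26s^2}k.$$

For $0<b\le\sigma_{k+1}$, put $b_j=\min\{b,\sigma_{k+j}\}$ for $j\le s$, and put $b_{s+1}=0$ and $\beta=\sum_jb_j$. Since $z_j\in\mathbb R^{k+j}$ and $b_j^2\le\lambda_{k+j}$, summation by parts gives
$$\sum_jb_j^2\,z_j^\top\Lambda^{-1}z_j\le\sum_j(b_j^2-b_{j+1}^2)\,\mathrm{tr}(E\Pi_j)+\mathrm{tr}(J\Pi_s)\le\frac{2Hb\beta+50s^2}k.$$
By (5) and Cauchy–Schwarz,
$$\mathrm{Er}_A(S)\ge\sum_j\frac1{z_j^\top\Lambda^{-1}z_j}\ge\frac{k\beta^2}{2Hb\beta+50s^2}.$$

Take the largest $b\le\sigma_{k+1}$ with $Hb\beta\le s^2$. Then $\mathrm{Er}_A(S)\ge k\beta^2/(52s^2)$. Let $r$ count the indices $j\le s$ with $\sigma_{k+j}>b$, so that $\beta=rb+\sum_{j=r+1}^s\sigma_{k+j}$. If $r\ge1$, maximality gives $Hb\beta=s^2$, and hence $\beta^2/s^2=\beta/(Hb)\ge r/H$.

Thus for this $r$, including the case $r=0$, both summands in the definition of $T$ are at most $\beta^2/s^2$. So $\beta^2/s^2\ge T/2$. ∎

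## E Proofs of the corollaries

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and (2). For part 2, let $a\le j<n$. As $\kappa\to\infty$,
$$f(j)\to(j+1)\binom{n-a}{j+1-a}\Big/\binom{n-a}{j-a}=\frac{(j+1)(n-j)}{j-a+1}.$$
Also $\mathrm{OPT}_k=n-k$, and $kT\le k$ by taking $r=0$. Hence $\Psi(k)\asymp f(k+s)\asymp kn/(k-a+s)$. ∎

**Proof of Corollary 2(1).** Let $\rho=1-\delta$. The $q$-binomial theorem gives
$$\mathrm{OPT}_j=\frac{\rho^{j+1}(1-\rho^{n-j})}\delta,\qquad\frac{f(j)}{\mathrm{OPT}_j}=\frac{(j+1)\delta}{1-\rho^{j+1}}\asymp1+\delta j.$$
If $\delta s\le\frac12$, then $f(k+s)\asymp f(k)$. Theorem 1 and (1) give $\mathrm{Er}_k^*(A)\asymp f(k)$.

If $\delta s>\frac12$, then $\mathrm{OPT}_k\asymp\lambda_{k+1}/\delta$ and
$$\frac{f(k+s)}{\mathrm{OPT}_k}\le C\delta ke^{-\delta s}\le\frac{Ck}{\delta s^2}.$$
We claim that $T\asymp\lambda_{k+1}/(\delta s)^2$. Taking $r=0$ gives the upper bound. For $r\ge1/(4\delta)$, the inequality $H\le1/(\delta\lambda_{k+1})$ gives $r/H\ge\lambda_{k+1}/4$. For $r<1/(4\delta)$, summing the geometric series gives $\sum_{j=r+1}^s\sigma_{k+j}\ge c\sigma_{k+1}/\delta$. This proves the claim.

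In both cases the factor is $\asymp1+\min\{\delta k,\ k/(\delta s^2)\}$. If $\ln(n/k)\le k$, then $k/s^2\asymp1/\ln(n/k)$. Otherwise both this expression and the stated one are $\asymp1$. ∎

**Proof of Corollary 2(2).** Let $c_p=\int_0^\infty(1+x^p)^{-1}dx=\frac{\pi/p}{\sin(\pi/p)}$. For fixed $y>0$, comparison with this integral gives $d((yk)^{-p})\sim c_pyk$. Hence $\alpha_j\sim(c_p/k)^p$ whenever $j\sim k$, and Lemma 8 gives $f(j)\sim c_p^pk^{1-p}$. Since $\mathrm{OPT}_k\sim k^{1-p}/(p-1)$, we get $f(j)/\mathrm{OPT}_k\to\gamma_p$. The upper bound follows from (1).

If $\ln n=o(k)$, choose $t$ with $\sqrt{k\ln(en/k)}\ll t\ll k$. Theorem 2 then gives the matching lower bound with probability tending to one.

For general $n$, apply this to the first $n'=\min\{n,k^2\}$ eigenvalues to obtain a matrix $A'$. Let $A=A'\oplus\mathrm{diag}(\sigma_{n'+1},\dots,\sigma_n)$. Then
$$\mathrm{Er}_k^*(A)\ge\mathrm{Er}_k^*(A')\ge(1-o(1))\,c_p^pk^{1-p},$$
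which matches the upper bound. ∎
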